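# A sign argument for the termination of the Augmented Lagrangian method with nonmonotone penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin and Martínez proved a termination theorem for a safeguarded Augmented Lagrangian method whose penalty parameter may decrease. It concerns continuously differentiable problems on a compact box, with subproblem tolerances that tend to zero. Bounded penalty parameters lead to approximate KKT points, and unbounded ones lead to approximate stationary points of the infeasibility. This note gives a short, self-contained proof of that theorem, with the same hypotheses and conclusions. The usual rescaling of the subproblem optimality condition, and the limits or perturbation estimates that follow it, are replaced by a comparison of signs. The two variants of the method that use a scaled feasibility test are also treated. For them, an example shows that the feasibility and complementarity bounds asserted for all late iterations under bounded penalty parameters may fail. These bounds are proved to hold infinitely often, which suffices for termination.

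**Key words:** Nonlinear programming, Augmented Lagrangian methods, nonmonotone penalty parameters, termination.

**AMS Subject Classification:** 90C30, 65K05.

## 1 Introduction

We deal with the nonlinear program

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\ g(x)\le 0,\ x\in\Omega, \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable and $\Omega=\{x\mid \ell\le x\le u\}$ is a nonempty compact box. The Powell-Hestenes-Rockafellar Augmented Lagrangian [6, 7, 8] and the infeasibility measure are

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\left(\|h(x)+\lambda/\rho\|_2^2+\|(g(x)+\mu/\rho)_+\|_2^2\right) \tag{2}$$

and

$$\Phi(x)=\tfrac12\left(\|h(x)\|_2^2+\|g(x)_+\|_2^2\right). \tag{3}$$

Safeguarded methods [1, 4] approximately minimize (2) on $\Omega$ at each iteration, keeping the multiplier estimates in a fixed bounded set. Birgin and Martínez [3] allowed $\rho$ to decrease. Their main result [3, Theorem 2.1] describes the iterates of the general algorithm without assuming feasibility or a constraint qualification. Most of the work lies in showing that the projected gradient of $\Phi$ is small when $\rho$ is large.

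The proofs of this fact known to us begin by dividing the gradient of (2) by $\rho$. In [3, Lemma 2.2] this is done inside an argument by contradiction with nested subsequences. Related results on limit points appear in [4, Chapter 6] and, for problems without a box, in the recent paper [2, Theorem 3.6]. A further compactness argument is needed to return from limit points to iterates. The closest and most direct earlier argument is that of [5, Lemma 3.4 and Theorem 3.5], for the monotone method. It compares the projected gradients for step lengths $1$ and $1/\rho$ and introduces a shifted infeasibility measure. It then applies nonexpansiveness twice, once to remove the objective function and once to remove the shifts.

None of these steps is necessary. Each component of $\nabla\Phi$ either is $O(1/\rho)$ or lies between zero and the same component of $\nabla L_\rho$, and projection onto a box preserves order. This is the content of Lemma 2.1 below, whose bound is a maximum where the earlier estimate has a sum. The other ingredients are not new. The boundedness of the remainder in Lemma 2.1 is essentially in [5, Lemmas 3.3 and 3.4]. The elementary treatment of bounded penalty parameters and inactive constraints follows [3]. Everything used is proved here.

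Section 2 contains the proof of the main theorem, followed by the results for the two variants in [3]. Section 3 shows by an example that the published statements for these variants, in the version cited below, need a correction. Section 4 contains final remarks.

**Notation.** Norms without a subscript are arbitrary, $P_\Omega$ is the Euclidean projection onto $\Omega$, and $v_+$ is the componentwise positive part of $v$. Minima and inequalities between vectors are also componentwise. The columns of $\nabla h$ and $\nabla g$ are the constraint gradients, so that $\nabla\Phi=\nabla h\,h+\nabla g\,g_+$. We fix $M>0$ with $\|\nabla g_i(x)\|_2\le M$ for all $i$ and all $x\in\Omega$. Algorithms and theorems carry the same numbers as their counterparts in [3]. All references to [3] are to the manuscript revised on October 14, 2010.

## 2 Algorithms

Iteration $k$ of each algorithm involves a penalty parameter $\rho_k\ge0$, a point $x^k\in\Omega$, and safeguarded multipliers $\bar\lambda^k\in[\lambda_{\min},\lambda_{\max}]^m$ and $\bar\mu^k\in[0,\mu_{\max}]^p$. From them one forms

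$$\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k),\qquad \mu^{k+1}=(\bar\mu^k+\rho_kg(x^k))_+, \tag{4}$$

$$d^k=\nabla f(x^k)+\nabla h(x^k)\lambda^{k+1}+\nabla g(x^k)\mu^{k+1}. \tag{5}$$

Thus $d^k=\nabla L_{\rho_k}(x^k,\bar\lambda^k,\bar\mu^k)$, and (5) gives a meaning to this gradient when $\rho_k=0$.

Stationarity is measured by $R_k(v)=x^k-P_\Omega(x^k-v)$, whose components are

$$[R_k(v)]_j=\max\{x_j^k-u_j,\ \min\{v_j,\ x_j^k-\ell_j\}\}. \tag{6}$$

As a function of $v_j$, the right-hand side is nondecreasing, is $1$-Lipschitz, and vanishes at zero.

Feasibility and complementarity are measured by

$$V^k=\min\{-g(x^k),\mu^{k+1}\},\qquad E_k=\max\{\|h(x^k)\|,\|V^k\|\}. \tag{7}$$

Since $\mu^{k+1}\ge0$, we have $g(x^k)_+=(-V^k)_+$.

**Algorithm 2.1**

The data are $r\in(0,1)$, $\rho_1\ge0$, safeguarded multipliers $\bar\lambda^1,\bar\mu^1$, non-negative numbers $\varepsilon_k\to0$, and positive numbers $\bar\rho_k\to\infty$. For $k=1,2,\dots$, perform the following steps.

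**Step 1.** Find $x^k\in\Omega$ with

$$\|R_k(d^k)\|\le\varepsilon_k. \tag{8}$$

**Step 2.** Any $\rho_{k+1}\ge0$ may be taken if $k=1$ or

$$E_k\le rE_{k-1}. \tag{9}$$

Otherwise, take $\rho_{k+1}\ge\bar\rho_{k+1}$.

**Step 3.** Select any safeguarded multipliers $\bar\lambda^{k+1},\bar\mu^{k+1}$.

The next lemma uses neither (8) nor the rule for updating $\rho_k$. It therefore applies to all three algorithms of this section.

**Lemma 2.1.** *There is a constant $C$, depending only on the problem and the safeguarding bounds, such that, whenever $\rho_k>0$,*

$$\|R_k(\nabla\Phi(x^k))\|_\infty\le\max\{\|R_k(d^k)\|_\infty,\ C/\rho_k\}. \tag{10}$$

*Proof.* Put $v=\nabla\Phi(x^k)$. By (4) and (5), $d^k=v+\rho_kv+e$, where

$$e=\nabla f(x^k)-v+\nabla h(x^k)\bar\lambda^k+\nabla g(x^k)\left(\mu^{k+1}-\rho_kg(x^k)_+\right).$$

Since $0\le\mu^{k+1}-\rho_kg(x^k)_+\le\bar\mu^k$ and the gradients are bounded on $\Omega$, we have $\|e\|_\infty\le C$ for a constant $C$ of the required kind.

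If $|v_j|>C/\rho_k$, then $\rho_kv_j+e_j$ has the sign of $v_j$. Hence $v_j$ lies between $0$ and $d_j^k$, and (6) gives $|[R_k(v)]_j|\le|[R_k(d^k)]_j|$. For every other $j$, (6) gives $|[R_k(v)]_j|\le|v_j|\le C/\rho_k$. □

Given $\varepsilon_{\rm compl}>0$, let $\hat d^k$ be the Lagrangian gradient with the clearly inactive constraints omitted:

$$\hat d^k=\nabla f(x^k)+\nabla h(x^k)\lambda^{k+1}+\sum_{g_i(x^k)\ge-\varepsilon_{\rm compl}}\mu_i^{k+1}\nabla g_i(x^k).$$

We can now state and prove the main theorem of [3].

**Theorem 2.1.** *Let $\{x^k\}$ be generated by Algorithm 2.1, and let $\varepsilon_{\rm feas},\varepsilon_{\rm opt},\varepsilon_{\rm compl}>0$. If $\{\rho_k\}$ is bounded, then, for all large $k$,*

$$\|h(x^k)\|\le\varepsilon_{\rm feas},\qquad\|g(x^k)_+\|\le\varepsilon_{\rm feas}, \tag{11}$$

$$\|R_k(\hat d^k)\|\le\varepsilon_{\rm opt}. \tag{12}$$

*If $\lim_{k\in K}\rho_k=\infty$ for an infinite set $K$, then all large $k\in K$ satisfy (12) and*

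$$\|R_k(\nabla\Phi(x^k))\|\le\varepsilon_{\rm feas}. \tag{13}$$

*Proof.* We show that the left-hand sides tend to zero, so the choice of norms is immaterial. By (8), $R_k(d^k)\to0$.

Let $\rho_k\to\infty$ along $K$. Then (13) follows from (10). As soon as $\rho_k\varepsilon_{\rm compl}\ge\mu_{\max}$, the multipliers omitted from $\hat d^k$ are zero by (4). Thus $\hat d^k=d^k$, and (12) follows.

Let $\{\rho_k\}$ be bounded. Since $\bar\rho_k\to\infty$, (9) holds for all large $k$. Hence $h(x^k)$, $V^k$ and $g(x^k)_+=(-V^k)_+$ tend to zero, which gives (11). As soon as $\|V^k\|_\infty\le\varepsilon_{\rm compl}$, each omitted index satisfies $-g_i(x^k)>V_i^k$, so that $\mu_i^{k+1}=V_i^k$ by (7). Then (6) gives

$$\|R_k(\hat d^k)\|_2\le\|R_k(d^k)\|_2+pM\|V^k\|_\infty, \tag{14}$$

and (12) follows. □

The proof of the main theorem is complete. The rest of this section concerns two variants, which also accept an iteration when it is almost feasible and complementary. Given $\varepsilon_{\rm tol}>0$ and positive definite diagonal matrices $S_h$ and $S_g$, the additional test is

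$$G_k\equiv\max\{\|S_h^{-1}h(x^k)\|,\ \|S_g^{-1}g(x^k)_+\|,\ \|V^k\|_\infty\}\le\varepsilon_{\rm tol}. \tag{15}$$

**Algorithm 2.2**

Proceed as in Algorithm 2.1, but allow any $\rho_{k+1}\ge0$ also when (15) holds.

**Algorithm 2.3**

The data are $r\in(0,1)$, $\gamma>1$, $0<\rho_{\min}<\rho_{\max}$, $\varepsilon_{\rm opt}>0$, $x^0\in\Omega$, safeguarded multipliers $\bar\lambda^1,\bar\mu^1$, and tolerances $\epsilon_k\ge\varepsilon_k\ge0$ with $\varepsilon_k\le\varepsilon_{\rm opt}$ for all large $k$. Write

$$B(x)=10\,\frac{\max\{1,|f(x)|\}}{\max\{1,\Phi(x)\}},$$

and let $\rho_1$ be the projection of $B(x^0)$ onto $[\rho_{\min},\rho_{\max}]$. For $k=1,2,\dots$, perform the following steps.

**Step 1.** Obtain $x^k\in\Omega$ by applying a box-constraint solver to $L_{\rho_k}(\cdot,\bar\lambda^k,\bar\mu^k)$. The iteration is called *incomplete* if (8) fails.

**Step 2.** If $k=1$, let $\rho_2$ be the projection of $B(x^1)$ onto $[\rho_{\min},\rho_{\max}]$, and let $\nu_2=0$. If $k\ge2$, keep $\rho_{k+1}=\rho_k$ and $\nu_{k+1}=\nu_k$, with the following two exceptions.

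- If $k>2$ and both $j=k-1$ and $j=k$ satisfy $G_j\le\varepsilon_{\rm tol}$ and $\|R_j(d^j)\|>\epsilon_j$, set $\nu_{k+1}=\nu_k+1$ and
$$\rho_{k+1}=\min\{\max\{\rho_a,B(x^k)\},\rho_b,\rho_k\}, \tag{16}$$
where $\rho_a=\min\{\gamma^{\nu_k}\rho_{\min},1\}$ and $\rho_b=\max\{\gamma^{-\nu_k}\rho_{\max},1\}$.
- If both (9) and (15) fail, set
$$\rho_{k+1}=\max\{\gamma\rho_k,\gamma^{\nu_k}\rho_{\min}\}. \tag{17}$$

**Step 3.** Obtain $\bar\lambda^{k+1},\bar\mu^{k+1}$ by projecting $\lambda^{k+1},\mu^{k+1}$ onto the safeguarding boxes.

**Remark.** In [3], the test for $j=k-1$ is printed with $g$ in place of $g_+$. Nothing below depends on this difference.

By the equivalence of norms and the identity $g(x^k)_+=(-V^k)_+$, there are $a,b>0$, depending only on the norms and the scaling matrices, such that $E_k\le aG_k$ and $G_k\le bE_k$ for all $k$. Define

$$\kappa=\max\{1,rab\}.$$

With the sup-norm and identity scaling matrices, one may take $a=b=1$, so that $\kappa=1$.

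**Lemma 2.2.** *Suppose that Algorithm 2.2 or Algorithm 2.3 generates bounded penalty parameters. Then $G_k\le\varepsilon_{\rm tol}$ for infinitely many $k$, and $G_k\le\kappa\varepsilon_{\rm tol}$ for all large $k$.*

*Proof.* We first check that (9) and (15) fail together only finitely often. For Algorithm 2.2 this follows from $\bar\rho_k\to\infty$. For Algorithm 2.3, suppose that (17) is used infinitely often. Since $\{\rho_k\}$ is bounded, the nondecreasing integer sequence $\{\nu_k\}$ is then bounded, so (16) is used only finitely often. Afterwards $\rho_k>0$ never decreases and is multiplied by at least $\gamma$ infinitely often, a contradiction.

Thus (9) or (15) holds at every large $k$. If (15) held only finitely often, (9) would give $G_k\le bE_k\to0$, which is absurd. Finally, if a large $k$ violates (15), let $j<k$ be the last index that satisfies it. Then (9) holds at $j+1,\dots,k$, and

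$$G_k\le bE_k\le br^{k-j}E_j\le rab\,\varepsilon_{\rm tol}.\qquad\square$$

**Theorem 2.2.** *Let $\{x^k\}$ be generated by Algorithm 2.2, with $\varepsilon_{\rm opt}>0$ and $\varepsilon_{\rm feas},\varepsilon_{\rm compl}\ge\varepsilon_{\rm tol}$.*

1. *For all large $k$, $\|R_k(d^k)\|\le\varepsilon_{\rm opt}$.*
2. *If $\{\rho_k\}$ is bounded, infinitely many $k$ satisfy both*
$$\|S_h^{-1}h(x^k)\|\le\varepsilon_{\rm feas},\qquad\|S_g^{-1}g(x^k)_+\|\le\varepsilon_{\rm feas} \tag{18}$$
*and*
$$\|V^k\|_\infty\le\varepsilon_{\rm compl},\qquad\|R_k(\hat d^k)\|_2\le\varepsilon_{\rm opt}+pM\varepsilon_{\rm tol}. \tag{19}$$
*If, in addition, $\varepsilon_{\rm feas},\varepsilon_{\rm compl}\ge\kappa\varepsilon_{\rm tol}$, these inequalities hold for all large $k$, with $\kappa\varepsilon_{\rm tol}$ in place of $\varepsilon_{\rm tol}$ in (19).*
3. *If $\lim_{k\in K}\rho_k=\infty$, then (12) and (13) hold for all large $k\in K$.*

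*Proof.* Part 1 follows from (8). Part 2 follows from Lemma 2.2 and from (14), which is valid whenever $\|V^k\|_\infty\le\varepsilon_{\rm compl}$. Part 3 is the unbounded case of Theorem 2.1, whose proof did not use the rule for updating $\rho_k$. □

**Theorem 2.3.** *Let $\{x^k\}$ be generated by Algorithm 2.3, with $\varepsilon_{\rm feas}\ge\varepsilon_{\rm tol}$.*

1. *If only finitely many iterations are incomplete, then $\|R_k(d^k)\|\le\varepsilon_{\rm opt}$ for all large $k$.*
2. *If $\{\rho_k\}$ is bounded, infinitely many $k$ satisfy both (18) and*
$$\min\{-g_i(x^k),\mu_i^{k+1}\}\le\varepsilon_{\rm tol},\quad i=1,\dots,p. \tag{20}$$
*With their right-hand sides multiplied by $\kappa$, these inequalities hold for all large $k$.*
3. *If $\lim_{k\in K}\rho_k=\infty$ and $\varepsilon>0$, all large $k\in K$ satisfy (20) and*
$$\|R_k(\nabla\Phi(x^k))\|_\infty\le\|R_k(d^k)\|_\infty+\varepsilon. \tag{21}$$

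*Proof.* Part 1 follows from (8), and part 2 from Lemma 2.2. In part 3, (21) follows from (10). Moreover, once $\rho_k\varepsilon_{\rm tol}\ge\mu_{\max}$, (4) shows that $\mu_i^{k+1}=0$ whenever $-g_i(x^k)>\varepsilon_{\rm tol}$. This is (20). □

**Remarks.**

- In both theorems, parts 1 and 3 are as in [3]. Condition (20) is printed there with $\mu_i^k$, but the accompanying proof concerns $\mu_i^{k+1}$, and we have followed the proof.
- In [3], the inequalities of part 2 of both theorems are asserted for all large $k$, with no factor $\kappa$. We recover that assertion when $\kappa=1$. Section 3 shows that it is false in general.
- Estimate (10) is stronger than (21). If $\|R_k(d^k)\|_\infty\le\varepsilon_{\rm opt}$ and $\rho_k>C/\varepsilon_{\rm opt}$, then $x^k$ is stationary for $\Phi$ with the same tolerance $\varepsilon_{\rm opt}$.

## 3 A numerical example

The tests (9) and (15) use different measures. An iteration may therefore reduce $E_k$ and still leave the region defined by (15). In the following example, computed exactly, this happens at every third iteration.

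Fix $0<\delta\le10^{-2}$ and consider (1) with

$$f(x)=x_3-5\|x\|_2^2,\qquad h(x)=(x_1,x_2),\qquad g(x)=-x_3,\qquad\Omega=[-2\delta,4\delta]\times[-\delta,2\delta]^2.$$

We run Algorithm 2.3 with the sup-norm, any $x^0\in\Omega$, any $\gamma>1$, and

$$r=\tfrac12,\qquad S_h=\operatorname{diag}(4,1),\qquad S_g=1,\qquad\varepsilon_k=\epsilon_k=0,\qquad\varepsilon_{\rm tol}=\varepsilon_{\rm feas}=\varepsilon_{\rm compl}=\varepsilon_{\rm opt}=\delta.$$

We also take $\rho_{\min}<10<\rho_{\max}$ and $-\lambda_{\min}=\lambda_{\max}=\mu_{\max}\ge2$. On $\Omega$ we have $|f|\le1$ and $\Phi\le1$, so $\rho_1=\rho_2=10$. For $\mu\ge20\delta$ and $x\in\Omega$,

$$L_{10}(x,\lambda,\mu)=\lambda_1x_1+\lambda_2x_2+(1-\mu)x_3+\text{constant}.$$

When the three coefficients are nonzero, the subproblem has exactly one stationary point, the vertex determined by their signs. We let the solver return that point. For the multipliers below, one projected gradient step of unit length reaches it from anywhere in $\Omega$.

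Starting with the multipliers in the first row, formula (4) produces the cycle in Table 1.

| $k \bmod 3$ | $\bar\lambda^k/\delta$ | $\bar\mu^k$ | $x^k/\delta$ | $V^k/\delta$ | $E_k/\delta$ | $G_k/\delta$ |
|---|---|---|---|---|---|---|
| 1 | $(-10,5)$ | $1-5\delta$ | $(4,-1,-1)$ | $-1$ | 4 | 1 |
| 2 | $(30,-5)$ | $1+5\delta$ | $(-2,2,2)$ | 2 | 2 | 2 |
| 0 | $(10,15)$ | $1-15\delta$ | $(-2,-1,-1)$ | $-1$ | 2 | 1 |

Table 1: A periodic run with constant penalty parameter.

Test (15) holds in the first and third rows, and (9) holds in the second, so (17) is never used. Since $R_k(d^k)=0$, (16) is never used either. Hence $\rho_k=10$ for all $k$, and no iteration is incomplete. The same sequence is also a run of Algorithm 2.2.

Now let $k\equiv2\pmod 3$. Then $\|S_h^{-1}h(x^k)\|_\infty=V^k=2\delta$. Thus (18), the first inequality of (19), and (20) all fail, the last also with $\mu^k$ in place of $\mu^{k+1}$. Furthermore, $g(x^k)<-\varepsilon_{\rm compl}$, so $\hat d_3^k=1-20\delta$. With $p=M=1$, formula (6) gives

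$$[R_k(\hat d^k)]_3=3\delta>2\delta=\varepsilon_{\rm opt}+pM\varepsilon_{\rm tol},$$

so the second inequality of (19) fails too.

Here one may take $a=4$ and $b=1$, so $\kappa=2$ and the bound of Lemma 2.2 is attained.

The failure of (18) also occurs with scaling factors not exceeding one, as used in the experiments of [3]. Delete $x_3$ and $g$, and take $S_h=\operatorname{diag}(1,1/4)$ and $\varepsilon_{\rm tol}=\varepsilon_{\rm feas}=4\delta$. The remaining variables follow the same cycle, and $G_k$ takes the values $4\delta,8\delta,4\delta$.

## 4 Conclusions

The main termination theorem of [3] follows, with its original hypotheses and conclusions, from a componentwise comparison between $\nabla\Phi$ and the gradient of the Augmented Lagrangian. The comparison relies on $\Omega$ being a box, as it is in [3], and remains valid when the subproblem solver fails.

For the variants with a scaled test and bounded penalty parameters, the prescribed feasibility and complementarity tolerances are met infinitely often, though not necessarily at all late iterations. A practical method stops at the first acceptable iterate, so the stopping criterion proposed in [3] remains justified.

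## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt, On Augmented Lagrangian methods with general lower-level constraints, *SIAM Journal on Optimization* 18, pp. 1286–1309, 2007.

[2] E. G. Birgin, A. De Marchi and P. Mehlitz, Elastically safeguarded augmented Lagrangian methods, arXiv:2607.02697, 2026.

[3] E. G. Birgin and J. M. Martínez, Augmented Lagrangian method with nonmonotone penalty parameters for constrained optimization, manuscript of June 21, 2010, revised October 14, 2010. Journal version: *Computational Optimization and Applications* 51, pp. 941–965, 2012.

[4] E. G. Birgin and J. M. Martínez, *Practical Augmented Lagrangian Methods for Constrained Optimization*, SIAM, Philadelphia, 2014.

[5] E. G. Birgin and J. M. Martínez, Complexity and performance of an Augmented Lagrangian algorithm, *Optimization Methods and Software* 35, pp. 885–920, 2020. Numbering as in arXiv:1907.02401.

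[6] M. R. Hestenes, Multiplier and gradient methods, *Journal of Optimization Theory and Applications* 4, pp. 303–320, 1969.

[7] M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization*, R. Fletcher (editor), Academic Press, New York, NY, pp. 283–298, 1969.

[8] R. T. Rockafellar, A dual approach to solving nonlinear programming problems by unconstrained optimization, *Mathematical Programming* 5, pp. 354–373, 1973.
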